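# The Privacy of Decentralized Langevin Dynamics: An Exact Formula and a Matching Lower Bound for All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient Langevin dynamics (DE-SGLD) lets a network of agents sample from a Bayesian posterior without exchanging data. Privacy is a main reason for using it, yet its messages depend on the data. We determine how much they reveal, and we prove that no other protocol can do substantially better. In the small-stepsize limit, the privacy loss of an agent against a curious coalition is given exactly by a diagonal entry of the projection onto the harmonic functions of the unobserved part of the network. On a ring, every agent is then protected against any single other agent, even a neighbor, within a factor of two of a trusted curator. On every network, an averaged form of this amplification survives malicious coalitions, stochastic gradients and non-convex losses. Finally, in a high-dimensional regime, the least squared Gaussian privacy parameter attainable against an eavesdropper by any $\varepsilon$-accurate protocol is $\Theta(G^2\log(d/\varepsilon)/\mu)$, where $G$ is the gradient sensitivity, $\mu$ is the local strong convexity and $d$ is the dimension. DE-SGLD attains this value. The logarithm, which is the burn-in time of the Langevin diffusion, therefore cannot be removed by any amount of computation or interaction.

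## 1. Introduction

Hospitals, phones and sensors hold data that their owners are often unwilling or unable to pool. Decentralized learning addresses this by letting each agent exchange only model parameters with its neighbors. Keeping data local does not by itself protect them, since local data can be reconstructed from noiseless gossip messages (El Mrini et al., 2024). Sampling algorithms are in a better position than optimization algorithms, because they must inject noise in any case.

We consider the decentralized Bayesian inference problem of Gürbüzbalaban, Gao, Hu and Zhu (2021). There are $N$ agents on a connected graph. Agent $i$ knows a function $f_i:\mathbb R^d\to\mathbb R$, formed from its negative log-likelihood and its share of the prior. The target is $\pi\propto e^{-f}$ with $f=\sum_i f_i$. The DE-SGLD iterations are

$$x_i^{(k+1)}=\sum_j W_{ij}x_j^{(k)}-\eta\tilde\nabla f_i\big(x_i^{(k)}\big)+\sqrt{2\eta}\,w_i^{(k+1)},\qquad x_i^{(0)}=0,\tag{1}$$

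where $W$ is the gossip matrix, $\tilde\nabla f_i$ is the gradient or an estimate of it, and the $w_i^{(k)}$ are independent standard Gaussian vectors. Those authors motivate (1) by privacy and prove that it converges. They do not quantify its privacy.

Suppose that changing one record moves $\nabla f_i$ by at most $G$, and run $K$ iterations, for a total time $T=K\eta$. Composition of Gaussian mechanisms gives two benchmarks for the Gaussian privacy parameter $\rho$:

$$\rho^2_{\rm local}=\frac{G^2T}{2},\qquad \rho^2_{\rm curator}=\frac{G^2T}{2N}.$$

The first applies when every message is public. The second applies to a trusted curator who holds all the data, runs the Langevin chain and publishes its path. We ask where DE-SGLD lies between them, and whether another protocol could produce a posterior sample at a lower privacy cost.

**Contributions.** First, we compute the privacy of DE-SGLD against any coalition that follows the algorithm. As $\eta\to0$, it is exactly $\rho_i^2=\chi_i\,G^2T/2$, where the *exposure* $\chi_i\in[1/N,1]$ is defined by the harmonic functions of the network (Theorem 1). The exposures add up to the number of agents that the coalition hears. On a ring with one curious agent, $\chi_i<4/(N-1)$ for every other agent. This includes the two neighbors, all of whose iterates are seen.

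Second, we allow the coalition to send arbitrary messages, and we allow stochastic gradients and non-convex losses. On every graph, the exposures can be replaced by numbers whose sum is larger by only a squared logarithm (Theorem 3). This holds under a dimension-free stepsize condition, and also for the Hamiltonian variant DE-SGHMC.

Finally, we prove a lower bound for arbitrary interactive protocols (Theorem 8). In high dimension it matches DE-SGLD up to an absolute constant, against an eavesdropper on any graph and against evenly spread coalitions on a ring (Corollary 9). A curator can release an exact posterior sample with $\rho^2=G^2/(N\mu)$. Against an eavesdropper, the price of decentralization is therefore a factor $\Theta(N\log(d/\varepsilon))$. The proof shows that privacy bounds the analytic continuation of the output in a linear tilt of the data, whereas a posterior expectation has a pole at a complex zero of the normalizing constant.

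**Related literature.** The privacy of centralized posterior sampling and of SGLD was studied by Wang et al. (2015); see also Zhou and Liu (2026). The bound just quoted for one exact sample is due to Gopi et al. (2022). Later work on decentralized Langevin algorithms treats time-varying networks and constraints (Bajwa et al., 2025; Islam and Zhu, 2026). Full-transcript guarantees for decentralized optimization are given, for example, by Fan et al. (2026) and Maithripala et al. (2026).

Cyffers and Bellet (2022) introduced privacy amplification by decentralization, for algorithms that pass a single token. Cyffers et al. (2022) studied pairwise guarantees for gossip, and the idea that the average loss should scale as the degree divided by $N$ is theirs. Closest to Section 3 are Koskela and Kulkarni (2025) and Bellet et al. (2025). They represent the view of an agent through a linear system or a matrix factorization, and the former obtain curator-like asymptotics in some threat models. Our exposure is a zero-frequency version of the projections arising there. The difficulty in (1) is that gradients are evaluated at hidden iterates, so the signal depends nonlinearly on the noise that covers it. We handle this by a shifted coupling, in the spirit of Feldman et al. (2018). To our knowledge, the exact formula and the bound for malicious coalitions are new.

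The factor $N$ between local and central privacy is well known for sums (Beimel et al., 2008; Chan et al., 2012; Duchi and Rogers, 2019). What is new in Section 4 is the additional logarithm for sampling. Our argument is related to the observation of Nacu and Peres (2005) that fast simulation forces analyticity.

## 2. Preliminaries and Background

**Decentralized setting.** The matrix $W$ is symmetric and doubly stochastic. Off the diagonal it is positive exactly on the links of the graph. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, and $\bar\gamma=\max\{|\lambda_2|,|\lambda_N|\}$. We write $\mathcal F$ for the class of inputs $(f_1,\dots,f_N)$ in which each $f_j$ is $\mu$-strongly convex and $L$-smooth, with $\|\nabla f_j(0)\|\le R$.

**Accuracy of DE-SGLD.** We use two results from Section 3 of Gürbüzbalaban et al. (2021). For inputs in $\mathcal F$, exact gradients and small $\eta$, the network average $\bar x^{(k)}$ satisfies

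$$\mathcal W_2\big(\mathcal L(\bar x^{(k)}),\pi\big)\le e^{-\mu k\eta}\Big(\frac R\mu+\sqrt{\frac{2d}{N\mu}}\Big)+O(\sqrt\eta),\qquad \sum_j\mathbb E\|x_j^{(k)}-\bar x^{(k)}\|^2=O(\eta),\tag{2}$$

uniformly in $k$ and in the input. Here $\mathcal W_2$ is the 2-Wasserstein distance.

**Protocols and observers.** A protocol runs for finitely many rounds. Each message travels along a link and is a measurable function of the sender's input, its private coins, public coins and the messages it has received. Message sizes and computation are unrestricted. Agent 1 produces an output $\hat X$. The protocol is *$\varepsilon$-accurate* if $\mathcal W_2(\mathcal L(\hat X),\pi)\le\varepsilon/\sqrt{N\mu}$ for every input in $\mathcal F$.

An *observer* consists of a coalition $S$ of agents, with $1\in S$, and a set of tapped links that includes all links meeting $S$. Its *view* $V$ consists of the public coins, the coins of $S$ and all messages on tapped links. The *eavesdropper* has $S=\{1\}$ and taps every link. We use the following sets:

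- $H$ is the set of honest agents, those outside $S$.
- $B\subseteq H$ is the set of honest endpoints of tapped links.
- $U=H\setminus B$ is the set of hidden agents. They have no neighbors in $S$.

The *components* are the connected components left after deleting $S$ and the tapped links.

We need the standard *rectangle property*: if disjoint groups of components have independent inputs and the inputs of $S$ are fixed, then those inputs remain independent given $V$. Indeed, given the earlier view, each tapped message of an honest agent is a function of the inputs and coins of a single group. Conditioning on it preserves independence.

**Differential privacy.** Two inputs are *$i$-adjacent* if they differ only at agent $i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le G$. Let $\mathsf T_\rho(t)=\Phi(\Phi^{-1}(t)+\rho)$, where $\Phi$ is the standard normal distribution function. A protocol is *$(\rho,\delta)$-private for agent $i$* if the laws $P,P'$ of the view under any two $i$-adjacent inputs satisfy

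$$P(E)\le\mathsf T_\rho(P'(E))+\delta\quad\text{for all events }E.\tag{3}$$

For $\delta=0$ this is Gaussian differential privacy (Dong et al., 2022). In general it implies $(\rho^2/2+\rho\sqrt{2\log(1/\delta')},\,\delta+\delta')$-differential privacy for every $\delta'\in(0,1)$.

The map $\mathsf T_\rho$ is increasing and concave, hence subadditive. It also satisfies $\mathsf T_\rho\circ\mathsf T_{\rho'}=\mathsf T_{\rho+\rho'}$, and $\mathsf T_\rho(t)\le e^{\rho^2/2}\sqrt t$ by the Cauchy–Schwarz inequality. Inputs joined by a chain of $\ell$ adjacencies therefore obey

$$P(E)\le e^{(\ell\rho)^2/2}\big(\sqrt{P'(E)}+\ell\sqrt\delta\big).\tag{4}$$

**Notations.** We stack the iterates into an $N\times d$ matrix $x^{(k)}$, use the Frobenius norm, and put $F(x)=\sum_jf_j(x_j)$. For $a\in\mathbb R^N$ and $g\in\mathbb R^d$ we write $a\otimes g=ag^{T}$. Vectors indexed by a subset of agents are extended by zero, and $W_{BU}$ is the corresponding submatrix. The standard Gaussian law on $\mathbb R^n$ is $\mathcal N_n$. It gives mass at most $e^{-n}$ to $\{\|\xi\|^2>5n\}$. The letters $c,C$ denote positive absolute constants.

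## 3. Privacy of Decentralized Stochastic Gradient Langevin Dynamics

In DE-SGLD the observer sees all iterates of the agents in $B$. Define the space of functions that are harmonic at the hidden agents,

$$\mathcal H=\{u\in\mathbb R^H:\ (Wu)_j=u_j\text{ for all }j\in U\},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal H$. The *exposure* of an honest agent $i$ is

$$\chi_i=\Pi_{ii}=\max_{u\in\mathcal H\setminus\{0\}}\frac{u_i^2}{\|u\|^2}.$$

Arbitrary values on $B$ have a unique harmonic extension to $U$. Hence $\sum_{i\in H}\chi_i=\dim\mathcal H=|B|$.

**Theorem 1.** *Suppose that the inputs lie in $\mathcal F$ and that all agents follow (1) with exact gradients. Let $\eta\le(1+\lambda_N)/(2L)$ and $T=K\eta$. Set $a=(1+\lambda_N)/4$ and $\Gamma^2=N\big(R^2/(a\mu)+10d/a^2\big)$. Then DE-SGLD is $(\rho_i,e^{-KNd})$-private for each honest agent $i$, with*

$$\rho_i=G\sqrt{\frac{T\chi_i}{2}}+\frac{\sqrt{2N\eta}}{1-\bar\gamma}\Big(G+2L\Gamma\sqrt T+LG\sqrt{\eta T}\Big).\tag{5}$$

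*The leading term is exact. If $R\ge G$, $T$ is fixed, and DE-SGLD is $(\rho_\eta,\delta_\eta)$-private for agent $i$ with $\delta_\eta\to0$ as $\eta\to0$, then $\liminf\rho_\eta\ge G\sqrt{T\chi_i/2}$.*

**Remark 2.** Suppose that only the links meeting $S$ are tapped. On the complete graph $U$ is empty and $\chi_i=1$. On a ring with equal link weights, the harmonic functions on a component with $n\ge2$ agents are the affine functions. Its $j$-th agent therefore has

$$\chi_j=\frac1n+\frac{3(2j-n-1)^2}{n(n^2-1)}\le\frac{4n-2}{n(n+1)}<\frac4n .$$

Against one curious agent, $n=N-1$ and $\chi_j<4/N$. The limiting privacy parameter is thus below $2\rho_{\rm curator}$ for everyone. The observer cannot tell whether a slowly varying force comes from its neighbor or from the agents behind that neighbor. Connectivity improves the convergence bounds of DE-SGLD, but the ring is far more private than the complete graph.

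Theorem 1 uses the fact that the iterates move slowly, which a dishonest coalition could prevent. The next result does not rely on this. It needs only the following assumption.

**Assumption 1.** Each honest agent uses $\tilde\nabla f_j(x)=\tilde\nabla f_j(x,z_j^{(k)})$. The seeds $z$ are independent of the Gaussian noise, and their law does not depend on the input. For every $z$, the map $\tilde\nabla f_j(\cdot,z)$ is $L$-Lipschitz. Two inputs are $i$-adjacent if only agent $i$'s map changes, by at most $G$ at every $(x,z)$.

We also cover DE-SGHMC, which has friction $\gamma\in(0,1/\eta]$, starts at zero and transmits only positions:

$$v^{(k+1)}=(1-\gamma\eta)v^{(k)}-\eta\tilde\nabla F(x^{(k)})+\sqrt{2\gamma\eta}\,w^{(k+1)},\qquad x^{(k+1)}=Wx^{(k)}+\eta v^{(k+1)}.$$

**Theorem 3.** *Let Assumption 1 hold, and let the agents of $S$ send arbitrary messages, chosen as functions of their view. There are numbers $\bar\chi_i$, depending only on $W$ and the observer, with*

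$$\sum_{i\in H}\bar\chi_i\le C\,|B|\log^2\frac{2N}{1-\bar\gamma},$$

*such that the following holds. For every $K$ and every $\eta\le(1-\bar\gamma)/(L\sqrt N)$, DE-SGLD is $\big(G\sqrt{K\eta\bar\chi_i/2},\,0\big)$-private for each honest agent $i$. The same is true of DE-SGHMC with $\eta$ replaced by $\eta/\gamma$ in the condition and in the bound.*

**Remark 4.** On a graph of bounded degree, the average of $\rho_i^2$ against one malicious agent is within a squared logarithm of $\rho^2_{\rm curator}$. The stepsize condition is mild. The error bound of Gürbüzbalaban et al. (2021) falls below the posterior scale $\sqrt{d/(N\mu)}$ only when $\eta\le(1-\bar\gamma)/(LN)$.

### 3.1 Proofs of Theorems 1 and 3

We couple two runs on adjacent inputs so that their iterates differ only at hidden agents. This requires shifting the Gaussian noise, and the size of the shift bounds the privacy loss. The lemmas are proved in Appendix A.

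#### 3.1.1 A coupling that the observer cannot see

Fix $i$-adjacent inputs. Along the run on the first input, put $g_k=\tilde\nabla f_i'(x_i^{(k)})-\tilde\nabla f_i(x_i^{(k)})$, so that $\|g_k\|\le G$.

**Lemma 5.** *Under Assumption 1, let the coalition use any strategy. Let $\psi_0=0,\psi_1,\dots,\psi_K$ be $N\times d$ matrices whose rows vanish outside $U$, with $\psi_{k+1}$ a function of $g_0,\dots,g_k$. Set*

$$c_k=e_i\otimes g_k+W\psi_k-\psi_{k+1}.$$

*Suppose that, with probability at least $1-\delta$,*

$$\sqrt{\frac\eta2}\,\Big[\Big(\sum_{k<K}\|c_k\|^2\Big)^{1/2}+\eta L\Big(\sum_{k<K}\|\psi_k\|^2\Big)^{1/2}\Big]\le\rho .$$

*Then (3) holds for DE-SGLD. The same is true for DE-SGHMC with $\eta$ replaced by $\eta/\gamma$ in this display.*

#### 3.1.2 Proof of Theorem 1

We need a bound on the increments of the iterates.

**Lemma 6.** *Under the assumptions of Theorem 1, $\sum_{k<K}\|x^{(k+1)}-x^{(k)}\|^2\le T\Gamma^2$ with probability at least $1-e^{-KNd}$.*

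The orthogonal complement of $\mathcal H$ in $\mathbb R^H$ is $(I-W)\mathbb R^U$. We can therefore write

$$e_i=\Pi e_i+(I-W)\psi,\qquad\psi\in\mathbb R^U .$$

Since $\|(I-W)\psi\|\le1$, the vector $\psi$ is within distance $1/(1-\bar\gamma)$ of a constant vector. It vanishes on $S$, so the constant is at most $1/(1-\bar\gamma)$ in absolute value. Thus $\|\psi\|\le2\sqrt N/(1-\bar\gamma)$.

Apply Lemma 5 with $\psi_{k+1}=\psi\otimes g_k$. With $g_{-1}=0$,

$$c_k=\Pi e_i\otimes g_k-W\psi\otimes(g_k-g_{k-1}).$$

We have $\|\Pi e_i\|^2=\chi_i$, and $\nabla f_i'-\nabla f_i$ is $2L$-Lipschitz. On the event of Lemma 6,

$$\Big(\sum_k\|c_k\|^2\Big)^{1/2}\le G\sqrt{K\chi_i}+\|\psi\|\big(G+2L\Gamma\sqrt T\big),\qquad \Big(\sum_k\|\psi_k\|^2\Big)^{1/2}\le\|\psi\|G\sqrt K .$$

Substituting these bounds gives (5).

For the converse, take $f_j(x)=\mu\|x\|^2/2$ for all $j$, and subtract $\sigma G$ times the first coordinate from $f_i$, where $\sigma\in\{0,1\}$. Keep only the first coordinate of each iterate. Let $u=\Pi e_i$, so that $u_i=\|u\|^2=\chi_i$. Pairing (1) with $u$ and summing over $k$ gives

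$$\langle u,x^{(K)}\rangle+\eta\mu\sum_{k<K}\langle u,x^{(k)}\rangle+\sum_{k<K}\langle(I-W)u,x^{(k)}\rangle=\sigma TG\chi_i+\sqrt{2\eta}\sum_{k<K}\langle u,w^{(k+1)}\rangle .$$

The right side has law $\mathcal N(\sigma TG\chi_i,\,2T\chi_i)$. The third term on the left is observed, because $(I-W)u$ vanishes on $U$. In the first two terms, replace $\langle u,x^{(k)}\rangle$ by the observed quantity $\langle u,\mathbf 1\rangle x_1^{(k)}$. By (2), this changes the left side by $O(\sqrt\eta)$ in $L^2$.

The observer thus has a statistic whose two limiting laws are Gaussian, with means $G\sqrt{T\chi_i/2}$ standard deviations apart. Applying (3) to a threshold test on this statistic proves the claim. $\square$

#### 3.1.3 Proof of Theorem 3

The sequence $g_k$ may now vary arbitrarily. We enlarge $\mathcal H$ to a space whose complement is almost invisible at all times. Let $A=W_{UU}$.

**Lemma 7.** *There is a subspace $\mathcal K$ with $\mathbb R^B\subseteq\mathcal K\subseteq\mathbb R^H$ and $\dim\mathcal K\le C|B|\log^2(2N/(1-\bar\gamma))$ such that every $v\in\mathbb R^H$ orthogonal to $\mathcal K$ satisfies*

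$$\sum_{k\ge0}\|A^kv\|\le\frac{\|v\|}{1-\bar\gamma},\qquad\sum_{k\ge0}\|W_{BU}A^kv\|\le\frac{\|v\|}{\sqrt N}.$$

Let $\bar\Pi$ be the projection onto $\mathcal K$, and let $v=e_i-\bar\Pi e_i$. This vector is supported on $U$ and has norm at most one. Apply Lemma 5 with $\psi_{k+1}=A\psi_k+v\otimes g_k$. Then $c_k=\bar\Pi e_i\otimes g_k+W_{BU}\psi_k$. Lemma 7 and the stepsize condition give, for every realization,

$$\|c_k\|\le G\big(\|\bar\Pi e_i\|+N^{-1/2}\big),\qquad\eta L\|\psi_k\|\le GN^{-1/2}.$$

The privacy bound follows with $\bar\chi_i=(\|\bar\Pi e_i\|+2N^{-1/2})^2$. Finally, $\sum_i\bar\chi_i\le2\dim\mathcal K+8$. $\square$

## 4. A Lower Bound for All Protocols

By (2), DE-SGLD reaches accuracy $\varepsilon$ after a time of order $\log(d/\varepsilon)/\mu$, and it spends privacy throughout this burn-in. One might hope that another protocol avoids the logarithm, as the curator does. We now show that none can.

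**Theorem 8.** *Consider any network and any observer with $|S|\le N/2$ and $r\ge C$ components. Let $d\ge N^3$, $L\ge2\mu$, $R\ge\sqrt{10N\mu d}$ and $\varepsilon\in(0,1]$. Suppose that a protocol is $\varepsilon$-accurate, and that on $\mathcal F$ it is $(\rho,\delta)$-private for every honest agent, with $\delta\le\rho^2e^{-d}$. Then*

$$\rho^2\ \ge\ c\,\min\Big\{1,\ \frac{G^2r}{N\mu}\min\Big\{\log\frac d\varepsilon,\ r\Big\}\Big\}.$$

**Corollary 9.** *In the setting of Theorem 8, let $R=\sqrt{10N\mu d}$, $\log(d/\varepsilon)\le r$ and $G^2r\log(d/\varepsilon)\le N\mu$. Suppose that either*

*(a) the observer is the eavesdropper, on any graph, so that $r=N-1$; or*

*(b) the graph is a ring with equal link weights, only the links meeting $S$ are tapped, and every component has at least $N/(2r)$ agents.*

*Then the infimum of $\rho^2$ over all $\varepsilon$-accurate protocols is*

$$\Theta\Big(\frac{G^2r}{N\mu}\log\frac d\varepsilon\Big).$$

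*DE-SGLD with exact gradients and a sufficiently small stepsize attains it up to an absolute constant.*

*Proof.* The lower bound is Theorem 8. For the upper bound, take $T=\mu^{-1}\log(d/\varepsilon)$. Since $N\sqrt{10d}+\sqrt{2d}\le d/2$, (2) shows that $x_1^{(K)}$ is $\varepsilon$-accurate for small $\eta$. Now apply Theorem 1, with $\chi_i=1$ in case (a) and $\chi_i\le8r/N$ in case (b). For large $K$ we have $e^{-KNd}\le\rho^2e^{-d}$. $\square$

**Remark 10.** The condition $G^2r\log(d/\varepsilon)\le N\mu$ restricts attention to $\rho=O(1)$, where the guarantee is meaningful. The proof uses privacy only through (4), so it also applies to zero-concentrated differential privacy (Bun and Steinke, 2016). It does use the high dimension and the very small $\delta$. We make no claim about the logarithm without these two conditions.

### 4.1 Proof of Theorem 8

We construct a random input and bound one Fourier coefficient of the output in two ways. Accuracy bounds it from below, and privacy bounds it from above. The lemmas are proved in Appendix B.

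Rescaling $x$ leaves $G^2/\mu$ unchanged, so we may assume $N\mu=1/2$. Then $L\ge1/N$, $R\ge\sqrt{5d}$, and the output is within $\sqrt2\,\varepsilon$ of $\pi$. Set

$$n=N^2,\quad q=\lfloor r/2\rfloor,\quad\omega=c_1\min\{\log(d/\varepsilon),r\},\quad s=(q\omega)^{-1/2},\quad Y=4\pi,\quad y=Y\sqrt{\omega/q}.$$

Here $c_1\le1/48$ is an absolute constant, small enough that $y\le y_0$ for the constant $y_0$ of Lemma 12 below. By increasing $C$ in the theorem, we may take $\omega$ and $N$ larger than any given absolute constant. Note that $\omega\le N$. Suppose, for a contradiction, that

$$\rho\le\rho_0\min\{1,G/s\},\tag{6}$$

where $\rho_0$ is a small absolute constant. The failure of (6) gives the bound in the theorem.

#### 4.1.1 The hard input

We first describe an input on $\mathbb R^n$. Let $D$ be the union of the $\lceil r/2\rceil$ largest components, so that $|D|\ge N/4$. Choose one agent $i_t$ in each remaining component, for $t=1,\dots,q$.

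Draw $u$ uniformly from the unit sphere, and draw $\zeta,\xi_1,\dots,\xi_q$ from $\mathcal N_n$, all independently. Put $\vartheta_t=\zeta/q+s\xi_t$, and let $\theta_t$ be the projection of $\vartheta_t$ onto the ball of radius $\sqrt{5n}$. Define

$$f_j(x)=\frac{\|x\|^2}{2N}-\begin{cases}|D|^{-1}\log\cosh(\langle u,x\rangle/4),&j\in D,\\ \langle\theta_t,x\rangle,&j=i_t,\\ 0,&\text{otherwise.}\end{cases}$$

All Hessians lie between $I/(2N)$ and $I/N$. The agents of $D$ know the only non-Gaussian direction, and the agents holding the tilts do not.

To obtain an input on $\mathbb R^d$, place independent copies on $p=\lfloor d/n\rfloor\ge d^{1/3}/2$ disjoint blocks of coordinates. Keep only the quadratic term on the remaining coordinates. This input belongs to $\mathcal F$, and its posterior is a product over the blocks.

The squared Wasserstein errors of the block marginals sum to at most $2\varepsilon^2$. We can therefore choose one block, and fix the data in all the others, so that the expected error in the chosen block is at most

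$$\sqrt{2\varepsilon^2/p}\le2(\varepsilon/d)^{1/6}\le2e^{-8\omega}.\tag{7}$$

From now on, $\hat X\in\mathbb R^n$ denotes that block of the output. We study

$$J=\mathbb E\Big[e^{\mathrm i\langle u,\hat X\rangle}\,e^{\mathrm i\omega\langle u,\zeta\rangle}\Big].$$

#### 4.1.2 Accuracy makes $J$ large

The normalizing constant of the posterior, as a function of the total tilt along $u$, vanishes at $2\pi\mathrm i$. This limits how fast $J$ can decay in $\omega$.

**Lemma 11.** $|J|\ge e^{-7\omega}$.

#### 4.1.3 Privacy makes $J$ small

Let $\nu_t$ be the conditional law of $\xi_t$ given $(V,\zeta)$, and let $\hat\nu$ denote the characteristic function of a law $\nu$. We show that $\nu_t$ keeps nearly all of its spread in the direction $u$. The first lemma is a general fact, and the second combines it with privacy.

**Lemma 12.** *There are absolute constants $\kappa,y_0,c>0$ such that the following holds for all large $n$. If $\mathrm{KL}(\nu\,\|\,\mathcal N_n)\le\kappa n$ and $0<y\le y_0$, then the unit vectors $u$ with $|\hat\nu(yu)|>1-0.48y^2$ have uniform measure at most $e^{-cn}$.*

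**Lemma 13.** *If (6) holds with $\rho_0$ small enough, then with probability at least $1-e^{-cn}$,*

$$|\hat\nu_t(yu)|\le e^{-0.475y^2}\quad\text{for all }t=1,\dots,q .$$

Given $(u,\vartheta_1,\dots,\vartheta_q)$, the output is independent of $\zeta$. With these variables fixed, the integral over $\zeta$ in the definition of $J$ is proportional to

$$\int e^{\mathrm i\omega\langle u,\zeta\rangle}\exp\Big(-\frac{\|\zeta\|^2}2-\sum_t\frac{\|\vartheta_t-\zeta/q\|^2}{2s^2}\Big)\,d\zeta .$$

This Gaussian integral is unchanged by the complex shift $\zeta\mapsto\zeta+\mathrm iYu$. Since $Y/(qs)=y$ and $qy^2=Y^2\omega$, the shift yields the identity

$$J=e^{-Y\omega+Y^2/2+Y^2\omega/2}\;\mathbb E\Big[e^{\mathrm i\langle u,\hat X\rangle}e^{\mathrm i(\omega-Y)\langle u,\zeta\rangle}\prod_te^{\mathrm iy\langle u,\xi_t\rangle}\Big].$$

Given $\zeta$, the variables $u,\xi_1,\dots,\xi_q$ are independent and are held by disjoint groups of components. By the rectangle property they remain independent given $(V,\zeta)$. Moreover, $\hat X$ is a function of $V$. Conditioning on $(V,\zeta,u)$ and applying Lemma 13 gives

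$$|J|\le e^{-Y\omega+Y^2/2+Y^2\omega/2}\,\mathbb E\prod_t|\hat\nu_t(yu)|\le e^{Y^2/2}\Big(e^{-(Y-0.025Y^2)\omega}+e^{Y^2\omega/2-cN^2}\Big).$$

Now $Y-0.025Y^2>8.6$ and $\omega\le N$. For large $\omega$ and $N$, the right side is smaller than $e^{-7\omega}$. This contradicts Lemma 11 and proves the theorem. $\square$

## 5. Conclusion

The noise that DE-SGLD injects in order to sample also protects the data, by an amount determined by the harmonic functions of the network. Sparse networks bring this protection close to that of a trusted curator. In the regimes of Corollary 9, no protocol improves on DE-SGLD by more than a constant factor. It remains open whether the logarithm in Theorem 8 persists in low dimension, or under weaker notions of privacy.

## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 5

We first recall the fully adaptive composition of Gaussian mechanisms (Smith and Thakurta, 2022). Let $Z$ be independent of $w$. Let $w'^{(k+1)}=w^{(k+1)}+h_k$, where $h_k$ is a function of $Z,w^{(1)},\dots,w^{(k)}$, and suppose that $\sum_k\|h_k\|^2\le\rho^2$ always. Then

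$$\mathbb P\big((Z,w')\in E\big)\le\mathsf T_\rho\big(\mathbb P((Z,w)\in E)\big).\tag{8}$$

To see this, append one more Gaussian coordinate and shift it so that the sum equals $\rho^2$. The map $w\mapsto w'$ is a triangular bijection, so $h_k$ can be rewritten as a function of $Z$ and the past of $w'$. With $h_k$ so rewritten, the likelihood ratio at a point $(Z,w)$ is $e^{M-\rho^2/2}$, where $M=\sum_k\langle h_k,w^{(k+1)}\rangle$. Successive conditioning gives $\mathbb Ee^{tM}=e^{t^2\rho^2/2}$, so $M$ has law $\mathcal N(0,\rho^2)$. The Neyman–Pearson lemma gives (8).

Now let $w$ be the noise of the honest agents, and let $Z$ collect the gradient seeds and the coins of the coalition. Put $x'^{(k)}=x^{(k)}-\eta\psi_k$. This process agrees with $x$ on $B$, so it produces the same view and the same messages from $S$. Substituting into (1) shows that $x'$ is the run on the second input with noise shifted by

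$$h_k=\sqrt{\eta/2}\,\big(c_k+\tilde\nabla F'(x'^{(k)})-\tilde\nabla F'(x^{(k)})\big).$$

This shift vanishes on $S$, because $U$ has no neighbors in $S$. It satisfies $\|h_k\|\le\sqrt{\eta/2}\,(\|c_k\|+\eta L\|\psi_k\|)$.

Set the shifts to zero from the first step at which their cumulative squared norm would exceed $\rho^2$. By Minkowski's inequality and the hypothesis, this changes nothing with probability at least $1-\delta$. Then (8) gives (3).

For DE-SGHMC, put $\phi_k=\sum_{l\le k}(1-\gamma\eta)^{k-l}\psi_l$ and define

$$x'^{(k)}=x^{(k)}-\eta^2\phi_k,\qquad v'^{(k+1)}=v^{(k+1)}-\eta(\phi_{k+1}-W\phi_k).$$

The positions again agree on $B$. Substitution gives the same formula for $h_k$, with prefactor $\sqrt{\eta/(2\gamma)}$. Young's convolution inequality gives $\sum_{k<K}\|\eta^2\phi_k\|^2\le(\eta/\gamma)^2\sum_{k<K}\|\psi_k\|^2$. The rest of the argument is unchanged. $\square$

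### A.2 Proof of Lemma 6

Let $F_\eta(x)=F(x)+\langle x,(I-W)x\rangle/(2\eta)$. This function is $L_\eta$-smooth with $\eta L_\eta=1-\lambda_N+\eta L\le2-2a$. The increments are $\Delta_k=-\eta\nabla F_\eta(x^{(k)})+\sqrt{2\eta}\,w^{(k+1)}$. By smoothness,

$$\eta\big(F_\eta(x^{(k+1)})-F_\eta(x^{(k)})\big)\le\sqrt{2\eta}\,\langle w^{(k+1)},\Delta_k\rangle-a\|\Delta_k\|^2\le\frac\eta a\|w^{(k+1)}\|^2-\frac a2\|\Delta_k\|^2 .$$

Strong convexity gives $F_\eta(0)-\inf F_\eta\le NR^2/(2\mu)$. With probability at least $1-e^{-KNd}$, we also have $\sum_k\|w^{(k+1)}\|^2\le5KNd$. On this event,

$$\sum_k\|\Delta_k\|^2\le\frac{\eta NR^2}{a\mu}+\frac{10TNd}{a^2}\le T\Gamma^2.\qquad\square$$

### A.3 Proof of Lemma 7

The argument is an elementary form of the low numerical rank of Krylov matrices (see Beckermann and Townsend, 2017). If $U$ is empty, take $\mathcal K=\mathbb R^H$. Otherwise, Cauchy interlacing shows that all eigenvalues of $A$, except possibly the largest, lie in $[-\bar\gamma,\bar\gamma]$.

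Cover $[-\bar\gamma,\bar\gamma]$ by the intervals $\pm[1-2^{-l},1-2^{-l-1})$ for $0\le l\le\log_2(1/(1-\bar\gamma))$, assigning the point $0$ to only one of them. For each such interval $\mathcal I$, the disc around its midpoint whose radius is three times its half-length lies in the unit disc. Since $|z^k|\le1$ there, Cauchy's estimate gives a polynomial of degree less than $m$ that approximates $z^k$ on $\mathcal I$ within $\epsilon_m=\frac32\,3^{-m}$. This error is uniform in $k$.

Let $\mathcal K$ be spanned by $\mathbb R^B$, a top eigenvector of $A$, and the columns of $A^j\mathbf 1_{\mathcal I}(A)W_{UB}$ for all intervals $\mathcal I$ and all $j<m$.

A vector $v\perp\mathcal K$ is supported on $U$ and lies in the spectral subspace of $A$ for $[-\bar\gamma,\bar\gamma]$. Hence $\|A^kv\|\le\bar\gamma^k\|v\|$, which proves the first bound. Also $W_{BU}A^j\mathbf 1_{\mathcal I}(A)v=0$ for $j<m$. Subtracting the piecewise polynomial approximation of $A^k$ gives

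$$\|W_{BU}A^kv\|\le\min\{\epsilon_m,\bar\gamma^k\}\|v\|\le\sqrt{\epsilon_m}\,\bar\gamma^{k/2}\|v\| .$$

The sum over $k$ is at most $2\sqrt{\epsilon_m}\|v\|/(1-\bar\gamma)$. Taking $m=O(\log(2N/(1-\bar\gamma)))$ proves the second bound and the dimension estimate. $\square$

## Appendix B. Proofs of Technical Results in Section 4.1

### B.1 Proof of Lemma 11

Each $\vartheta_t$ is a centered Gaussian vector with covariance at most $I$. Hence $\theta_t=\vartheta_t$ for all $t$, except with probability $qe^{-n}$.

Let $z=\langle u,\zeta\rangle$ and $\tau=\langle u,\sum_t\vartheta_t\rangle$. When no projection occurs, the posterior density of $\langle u,X\rangle$ at $x\in\mathbb R$ is proportional to $e^{-x^2/2+\tau x}\cosh(x/4)$. This is a mixture of $\mathcal N(\tau\pm\frac14,1)$ with weights proportional to $e^{\pm\tau/4}$. Therefore

$$\mathbb E_\pi e^{\mathrm i\langle u,X\rangle}=\Psi(\tau):=e^{-1/2}e^{\mathrm i\tau}\big(\cos\tfrac14+\mathrm i\sin\tfrac14\,\tanh\tfrac\tau4\big).$$

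Put $J^*=\mathbb E[\Psi(\tau)e^{\mathrm i\omega z}]$. The function $x\mapsto e^{\mathrm i\langle u,x\rangle}$ is 1-Lipschitz, so (7) gives

$$|J-J^*|\le2e^{-8\omega}+2qe^{-n}\le e^{-7\omega}.$$

The variables $z$ and $\tau-z$ are independent centered Gaussians, with variances $1$ and $1/\omega$. With $\omega'=\omega^2/(1+\omega)$, it follows that $\mathbb E[e^{\mathrm i\omega z}\mid\tau]=e^{\mathrm i\omega'\tau-\omega'/2}$. Thus

$$J^*=e^{-\omega'/2}\int_{\mathbb R}\Psi(\tau)e^{\mathrm i\omega'\tau}\varphi(\tau)\,d\tau,$$

where $\varphi$ is the density of $\mathcal N(0,1+1/\omega)$.

Move the contour to $\operatorname{Im}\tau=4\pi$. The only singularity crossed is the simple pole of $\tanh(\tau/4)$ at $2\pi\mathrm i$. Its contribution has modulus at least $ce^{-2\pi\omega'}$. On the new line $\Psi$ is bounded, so the remaining integral is at most $Ce^{-4\pi\omega'}$. Since $\omega-1\le\omega'\le\omega$ and $2\pi+\frac12<7$, we get $|J^*|\ge2e^{-7\omega}$ for large $\omega$. $\square$

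### B.2 Proof of Lemma 12

We start in dimension one. Fix $M$ such that the difference $\Delta$ of two independent standard Gaussians satisfies $\mathbb E[\Delta^2\mathbf 1_{|\Delta|\le M}]\ge1.99$. Choose $y_0$ such that $1-\cos(yx)\ge0.499y^2x^2$ whenever $0<y\le y_0$ and $|x|\le M$.

Let $\nu'$ be a law on $\mathbb R$ with $\mathrm{KL}(\nu'\|\mathcal N_1)=h$. By Pinsker's inequality, $\nu'\otimes\nu'$ is within $\sqrt h$ of $\mathcal N_2$ in total variation. If $\Delta'$ is the difference of two independent draws from $\nu'$, then

$$1-|\hat\nu'(y)|^2=\mathbb E[1-\cos(y\Delta')]\ge y^2\big(0.99-M^2\sqrt h/2\big).$$

Consequently,

$$|\hat\nu'(y)|\le1-y^2\big(0.495-M^2\sqrt h/4\big).\tag{9}$$

Let $m=\lfloor n/200\rfloor$. For any subspace of dimension at most $m$, the unit vectors whose projection onto it has squared norm above $1/100$ have measure at most $e^{-cn}$.

Suppose that the exceptional set in the lemma has larger measure. We can then choose $u_1,\dots,u_m$ in it, one at a time, so that their Gram–Schmidt vectors $b_1,\dots,b_m$ satisfy $\langle u_j,b_j\rangle^2\ge0.99$.

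Let $\xi\sim\nu$. By the chain rule for relative entropy, there is an index $j$ for which the conditional law of $\langle b_j,\xi\rangle$, given the earlier coordinates, has expected divergence at most $400\kappa$ from $\mathcal N_1$. Condition on those coordinates, apply (9) at frequency $y\langle u_j,b_j\rangle$, and average. For small $\kappa$ this gives

$$|\hat\nu(yu_j)|\le1-0.99y^2\big(0.495-5M^2\sqrt\kappa\big)\le1-0.48y^2,$$

which contradicts the choice of $u_j$. $\square$

### B.3 Proof of Lemma 13

We compare the experiment with two modified ones. In each comparison, the inputs are joined inside $\mathcal F$ by $\ell$ adjacencies with $\ell\rho\le3\rho_0\sqrt n$. Apply (4) conditionally on $(u,\zeta,\xi_1,\dots,\xi_q)$ and average by Jensen's inequality. For any event $E$ determined by these variables and the view,

$$P(E)\le e^{5\rho_0^2n}\Big(\sqrt{P'(E)}+3\sqrt n\,e^{-n/2}\Big).\tag{10}$$

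Throughout, $\nu_t$ is the function of $(V,\zeta)$ defined in the original experiment.

*The view reveals little about $\xi_t$.* Let $Z_t=Z_t(V,\zeta)$ be the set where the density of $\nu_t$ with respect to $\mathcal N_n$ exceeds $e^{\kappa n/2}$, together with a null set carrying the singular part of $\nu_t$. Then $\mathcal N_n(Z_t)\le e^{-\kappa n/2}$.

Modify the experiment by giving agent $i_t$ the projection of $\zeta/q$ in place of $\theta_t$. Now $\xi_t$ is independent of $(V,\zeta)$, so $P'(\xi_t\in Z_t)\le e^{-\kappa n/2}$. When $\|\xi_t\|^2\le5n$, the two tilts differ by at most $s\sqrt{5n}$. They are then joined by $\ell=\lceil s\sqrt{5n}/G\rceil$ adjacencies, and (6) gives $\ell\rho\le3\rho_0\sqrt n$.

Apply (10) to $\{\xi_t\in Z_t,\ \|\xi_t\|^2\le5n\}$ and add the probability $e^{-n}$ of a larger norm. For small $\rho_0$ this gives

$$\mathbb E\,\nu_t(Z_t)=P(\xi_t\in Z_t)\le e^{-cn}.$$

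By Markov's inequality, $\nu_t(Z_t)\le e^{-cn/2}$ except with probability $e^{-cn/2}$.

*The view reveals little about $u$.* Let $\nu_t^\circ$ be $\nu_t$ conditioned on the complement of $Z_t$, or $\mathcal N_n$ if $\nu_t(Z_t)>1/2$. Its density is at most $2e^{\kappa n/2}\le e^{\kappa n}$, so Lemma 12 applies to it.

Modify the original experiment by deleting the $\log\cosh$ terms in the chosen block. Now $u$ is independent of $(V,\zeta)$, so

$$P'\big(|\hat\nu_t^\circ(yu)|>1-0.48y^2\big)\le e^{-cn}.$$

Each deleted term has gradient of norm at most $1/(4|D|)$. Scaling these terms down to zero takes $\ell\le N+1/(4G)$ adjacencies. Since $1/s\le N$, (6) gives $\ell\rho\le2\rho_0N\le3\rho_0\sqrt n$. By (10), the same event has probability at most $e^{-c'n}$ in the original experiment when $\rho_0$ is small.

*Conclusion.* Take a union bound over $t\le q\le N$. Since $y^2\ge1/N$, outside an event of exponentially small probability in $n$ we have

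$$|\hat\nu_t(yu)|\le|\hat\nu_t^\circ(yu)|+\nu_t(Z_t)\le1-0.48y^2+e^{-cn/2}\le e^{-0.475y^2}$$

for all $t$. $\square$
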